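\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathbb{V}\mathrm{ar}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[A short proof of the total variation bound]{A short proof of the total variation bound for Hadwiger's functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Take a convex body $K\subset\R^d$ contained in a ball of radius $R$, and a random vector $X_K$ with density proportional to $e^{-\pi\dist^2(x,K)}$. We show that $\dist^2(X_K,K)$, once standardized, lies within $(6+9R)/\sqrt d$ of the standard normal law in total variation. This gives the theorem of Garino and Nourdin in full, with explicit constants. The proof consists of one integration by parts, fed into Stein's bound, and one application of the Pr\'ekopa--Leindler inequality. It uses no intrinsic volumes, no second derivatives of the distance function and no approximation of $K$.

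\medskip
\noindent{\bf Keywords:} convex body, Wills functional, Stein's method, Pr\'ekopa--Leindler inequality, central limit theorem.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is a quantitative central limit theorem attached to convex bodies of high dimension, due to Garino and Nourdin \cite{GN}. We first recall where it comes from, then state it and describe a simpler way to prove it.

\subsection{Intrinsic volumes and the Wills functional}
By a \emph{convex body} we mean a nonempty compact convex set $K\subset\R^d$; its interior may be empty. Write $\mathbb B^d$ for the closed Euclidean unit ball and $\kappa_j$ for the volume of $\mathbb B^j$. The \emph{intrinsic volumes} $v_0(K),\dots,v_d(K)$ are the nonnegative numbers determined by Steiner's formula
\[
{\rm Vol}_d(K+r\mathbb B^d)=\sum_{k=0}^d\kappa_{d-k}\,v_k(K)\,r^{d-k},\qquad r>0.
\]
Their sum $W(K)$ is the \emph{Wills functional} \cite{Wills}, and Hadwiger \cite{Had} showed that
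\begin{equation}\label{W}
W(K)=\int_{\R^d}e^{-\pi\dist^2(x,K)}\,dx.
\end{equation}
For our purposes, \eqref{W} can be taken as the definition of $W(K)$.

\subsection{The information content}
Let $X_K$ be a random vector with the \emph{Hadwiger--Wills density}
\begin{equation}\label{density}
x\mapsto W(K)^{-1}e^{-\pi\dist^2(x,K)},
\end{equation}
and put $H_K=\pi\dist^2(X_K,K)$. Up to an additive constant, $H_K$ is the information content of $X_K$. Its law is a mixture of gamma laws with shape parameter $(d-V_K)/2$, where $\P(V_K=k)=v_k(K)/W(K)$; see \cite[Section 1.2]{GN}. This link was used by Lotz, McCoy, Nourdin, Peccati and Tropp \cite{LMNPT} to prove that intrinsic volumes concentrate. It motivates the study of $H_K$, but plays no role in our proof.

\subsection{Main result}
Let $N\sim\mathcal N(0,1)$, let
\[
F_K=\frac{H_K-\E[H_K]}{\sqrt{\Var(H_K)}},
\]
and write $d_{TV}(F,G)=\sup_A|\P(F\in A)-\P(G\in A)|$, with $A$ ranging over the Borel subsets of $\R$.

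\begin{theorem}\label{main}
If $d\geq1$ and the convex body $K\subset\R^d$ is contained in a closed ball of radius $R$, then
\begin{equation}\label{bound}
d_{TV}(F_K,N)\leq\frac{6+9R}{\sqrt d}.
\end{equation}
Consequently, for every $\alpha\geq0$ and $c>0$,
\begin{equation}\label{GNbound}
\sup_{d\geq1}\ \sup_{K:\,\diam(K)\leq2c\,d^\alpha}d^{\frac12-\alpha}\,d_{TV}(F_K,N)\leq 6+18c.
\end{equation}
Moreover, if $K_n\subset\R^{d_n}$ are convex bodies with $d_n\to\infty$ and $\diam(K_n)=o(\sqrt{d_n})$, then $F_{K_n}\to\mathcal N(0,1)$ in total variation, and hence in law.
\end{theorem}

The finiteness of the left-hand side of \eqref{GNbound}, together with the resulting limit theorem for $\diam(K_n)=O(d_n^\alpha)$ and $\alpha<\frac12$, is \cite[Theorem 1.1]{GN}. Our contribution is the proof, and the explicit constants that come with it. We know of no earlier proof of \eqref{GNbound} other than that of \cite{GN}. For convex cones, a parallel total variation bound was obtained by Goldstein, Nourdin and Peccati \cite{GNP}; see Kabluchko \cite{Kab} for recent progress in that setting.

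\subsection{Sketch of the proof}
Let $\phi=\pi\dist^2(\cdot,K)$. If $\phi$ were homogeneous of degree two, Euler's relation would give $\langle x,\nabla\phi(x)\rangle=2\phi(x)$. The argument revolves around the error in this relation,
\[
U=\langle X_K,\nabla\phi(X_K)\rangle-2\phi(X_K).
\]
Integrating by parts along the radial vector field shows that
\[
d_{TV}(F_K,N)\leq\sqrt{3/d}\,\big(3+2\sqrt{\Var(U)}\big).
\]
This step needs no convexity. Next, $U$ is the first order term produced by dilating $K$. Comparing the dilations by $1+t$ and $1-t$ through the Pr\'ekopa--Leindler inequality gives $\Var(U)\leq2\pi R^2$ when $K\subset R\,\mathbb B^d$. The two estimates together yield \eqref{bound}.

\subsection{Organisation of the paper}
Section \ref{prelim} recalls three textbook facts. Section \ref{comments} compares the argument with earlier work, and is not needed for the proof. The two steps above are carried out in Sections \ref{stein} and \ref{proof}.

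\section{Preliminaries}\label{prelim}

\subsection{The Pr\'ekopa--Leindler inequality}
Only the midpoint case is needed; see \cite[Theorem 7.1]{Gardner}.

\begin{proposition}\label{PL}
Let $f,f_+,f_-:\R^d\to[0,\infty)$ be integrable, and suppose that $f_+(x)f_-(y)\leq f(\frac{x+y}2)^2$ for all $x,y\in\R^d$. Then $\int f_+\int f_-\leq(\int f)^2$.
\end{proposition}

\subsection{Stein's bound}
The next statement is classical \cite[Section 3.3]{NP}. Since $F_K$ can have an atom, we want test functions that are differentiable everywhere, so we recall the argument.

\begin{proposition}\label{steinbound}
For every integrable real random variable $F$,
\[
d_{TV}(F,N)\leq\sup_g\big|\E[Fg(F)-g'(F)]\big|,
\]
where $g$ ranges over the functions in $\mathcal C^1(\R)$ with $|g|\leq2$ and $|g'|\leq2$.
\end{proposition}

\begin{proof}
By regularity of finite Borel measures, $d_{TV}(F,N)$ is the supremum of $|\E[h(F)]-\E[h(N)]|$ over continuous $h:\R\to[0,1]$. Given such an $h$, put $\bar h=h-\E[h(N)]$ and
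\[
g(x)=e^{x^2/2}\int_{-\infty}^x\bar h(y)e^{-y^2/2}dy=-e^{x^2/2}\int_x^{\infty}\bar h(y)e^{-y^2/2}dy.
\]
Then $g\in\mathcal C^1(\R)$ and $g'(x)-xg(x)=\bar h(x)$. As $|\bar h|\leq1$, we have $|g(x)|\leq\int_0^\infty e^{-|x|s-s^2/2}ds\leq\min(2,1/|x|)$, and so $|g'|\leq2$.
\end{proof}

\subsection{The squared distance to a convex body}
Let $\Pi_K(x)$ be the point of $K$ nearest to $x$. The map $\Pi_K$ is $1$-Lipschitz \cite[Section 1.2]{Schneider}, and this has the following standard consequence.

\begin{lemma}\label{gradient}
The function $\dist^2(\cdot,K)$ is of class $\mathcal C^1$ on $\R^d$, with gradient $2(x-\Pi_K(x))$.
\end{lemma}

\begin{proof}
Let $r(x)=x-\Pi_K(x)$. By minimality, $\|r(x+h)\|\leq\|r(x)+h\|$ and $\|r(x)\|\leq\|r(x+h)-h\|$. Squaring gives
\[
2\langle r(x+h),h\rangle-\|h\|^2\leq\|r(x+h)\|^2-\|r(x)\|^2\leq2\langle r(x),h\rangle+\|h\|^2,
\]
and the claim follows because $r$ is continuous.
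\end{proof}

\section{Further comments}\label{comments}

\subsection{Relation to earlier arguments}
The proof in \cite{GN} interpolates between two independent copies of $\nabla\phi(X_K)$, which brings in the Hessian of $\phi$. The trace of the Hessian is analysed face by face for polytopes, and a general body is reached by approximation. The resulting terms are estimated with the Brascamp--Lieb inequality for a regularized density, a small-ball estimate, the ultra log-concavity of intrinsic volumes (a consequence of the Alexandrov--Fenchel inequalities) and a discrete Poincar\'e inequality. With the radial vector field the Hessian never appears, and none of these steps is needed.

Several ideas below are borrowed. From \cite[Section 4]{GN} we keep the plan of combining Stein's bound with integration by parts for a Gibbs measure, and the use of the test function $g(x)=x$ to identify the variance. Radial integration by parts is the classical proof of the virial identity of statistical mechanics. The first half of the proof of Lemma \ref{variance} adapts the argument by which Alonso-Guti\'errez, Hern\'andez Cifre and Yepes Nicol\'as \cite{AHY} showed that the Wills functional is log-concave. Deriving concentration and variance bounds from the Pr\'ekopa--Leindler inequality goes back to Maurey \cite{Maurey} and to Bobkov and Ledoux \cite{BL}.

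\subsection{Scope of the result}
We do not claim that the dependence on $R$ in \eqref{bound} is optimal. The cubes discussed in \cite[Section 3.2]{GN} show that $F_K$ can be nearly Gaussian when the diameter is much larger than $\sqrt d$. Like \cite{GN}, this note gives no central limit theorem for $V_K$ itself; on that question see \cite[Conjecture 2.23]{KMP}.

\section{Stein's method for nearly homogeneous Gibbs measures}\label{stein}

\begin{proposition}\label{gibbs}
Let $\phi\in\mathcal C^1(\R^d)$ satisfy $\phi(x)\geq a\|x\|^2-b$ and $\|\nabla\phi(x)\|\leq b(1+\|x\|)$ for some $a,b>0$ and all $x$. Let $X$ have density proportional to $e^{-\phi}$, and set
\[
\sigma^2=\Var(\phi(X)),\qquad F=\frac{\phi(X)-\E[\phi(X)]}{\sigma},
\]
\[
U=\langle X,\nabla\phi(X)\rangle-2\phi(X),\qquad u^2=\Var(U),
\]
with $\sigma,u\geq0$. Then
\[
d_{TV}(F,N)\leq\sqrt{3/d}\,(3+2u).
\]
\end{proposition}

\begin{proof}
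The growth conditions make all the moments below finite. Also $\sigma>0$, since $\phi$ is continuous and nonconstant and $X$ has a positive density. Write $m=\E[\phi(X)]$, $Z=\langle X,\nabla\phi(X)\rangle$ and $\bar U=U-\E[U]$.

Let $g\in\mathcal C^1(\R)$ have a bounded derivative. The $\mathcal C^1$ vector field
\[
x\mapsto g\Big(\frac{\phi(x)-m}{\sigma}\Big)\,e^{-\phi(x)}\,x
\]
and its divergence are bounded by a polynomial times $e^{-a\|x\|^2}$. The divergence therefore integrates to zero over $\R^d$, that is,
\begin{equation}\label{ibp}
\sigma\,\E[(Z-d)g(F)]=\E[Zg'(F)].
\end{equation}
The choice $g=1$ gives $\E[Z]=d$. Centering the relation $Z=2\phi(X)+U$, we get $Z-d=2\sigma F+\bar U$. Hence \eqref{ibp} can be rewritten as
\begin{equation}\label{key}
2\sigma^2\,\E[Fg(F)-g'(F)]=\E[(Z-2\sigma^2)g'(F)]-\sigma\,\E[\bar Ug(F)].
\end{equation}
For $g(x)=x$ the left-hand side vanishes, and the Cauchy--Schwarz inequality gives
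\begin{equation}\label{sigma}
|d-2\sigma^2|=\sigma\,|\E[\bar UF]|\leq\sigma u.
\end{equation}
Thus $\E|Z-2\sigma^2|\leq\E|2\sigma F+\bar U|+|d-2\sigma^2|\leq2\sigma+u+\sigma u$. Taking now any $g$ with $|g|\leq2$ and $|g'|\leq2$ in \eqref{key}, we deduce from Proposition \ref{steinbound} that
\[
d_{TV}(F,N)\leq\frac{(2\sigma+u+\sigma u)+\sigma u}{\sigma^2}=\frac{2+u/\sigma+2u}{\sigma}.
\]
If $u\leq\sigma$, this is at most $(3+2u)/\sigma$, and \eqref{sigma} gives $d\leq3\sigma^2$, as required. If $u>\sigma$, then \eqref{sigma} gives $d\leq3u^2$, so the asserted bound exceeds $1$ and holds trivially.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof}

Translating $K$ does not change the law of $F_K$, so we may assume that $K\subset R\,\mathbb B^d$. Write $X=X_K$, $\Pi=\Pi_K$ and $\phi(x)=\pi\|x-\Pi(x)\|^2$. By Lemma \ref{gradient}, $\phi$ is $\mathcal C^1$ and $\nabla\phi(x)=2\pi(x-\Pi(x))$. Since $\|\Pi(x)\|\leq R$, we have $\phi(x)\geq\frac\pi2\|x\|^2-\pi R^2$ and $\|\nabla\phi(x)\|\leq2\pi(\|x\|+R)$. Proposition \ref{gibbs} therefore applies, with $F=F_K$ and
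\begin{equation}\label{U}
U=2\pi\langle\Pi(X),X-\Pi(X)\rangle.
\end{equation}

\begin{lemma}\label{variance}
If $K\subset R\,\mathbb B^d$, the random variable \eqref{U} satisfies $\Var(U)\leq2\pi R^2$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$ and consider the integrable functions
\[
f_\pm(x)=\exp\big(-\pi\|x-(1\pm t)\Pi(x)\|^2\big).
\]
For $x,y\in\R^d$, the point $q=\frac{1+t}2\Pi(x)+\frac{1-t}2\Pi(y)$ belongs to $K$. By convexity of $\|\cdot\|^2$,
\[
2\phi\Big(\frac{x+y}2\Big)\leq2\pi\Big\|\frac{x+y}2-q\Big\|^2
\leq\pi\|x-(1+t)\Pi(x)\|^2+\pi\|y-(1-t)\Pi(y)\|^2.
\]
So Proposition \ref{PL} applies with $f=e^{-\phi}$, and $\int f_+\int f_-\leq W(K)^2$. On the other hand, expanding the square in $f_\pm$ gives
\[
\frac1{W(K)}\int f_\pm=\E\big[e^{\pm tU-\pi t^2\|\Pi(X)\|^2}\big]\geq e^{-\pi t^2R^2}\,\E[e^{\pm tU}].
\]
Let $U'$ be an independent copy of $U$. As $U-U'$ is symmetric and $\cosh s\geq1+s^2/2$,
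\[
1+t^2\Var(U)\leq\E[\cosh(t(U-U'))]=\E[e^{tU}]\,\E[e^{-tU}]\leq e^{2\pi t^2R^2}.
\]
Subtract $1$, divide by $t^2$ and let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{gibbs} and Lemma \ref{variance} give
\[
d_{TV}(F_K,N)\leq\frac{3\sqrt3+2\sqrt{6\pi}\,R}{\sqrt d}\leq\frac{6+9R}{\sqrt d},
\]
which is \eqref{bound}. A ball of radius $\diam(K)$ centered at a point of $K$ contains $K$, so we may take $R=\diam(K)$. This proves the convergence statement. Finally, if $\diam(K)\leq2c\,d^\alpha$ with $\alpha\geq0$, then
\[
d^{\frac12-\alpha}d_{TV}(F_K,N)\leq6d^{-\alpha}+18c\leq6+18c,
\]
which is \eqref{GNbound}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHY} D. Alonso-Guti\'errez, M. A. Hern\'andez Cifre and J. Yepes Nicol\'as. Further inequalities for the (generalized) Wills functional. \emph{Commun. Contemp. Math.} 23 (2021). arXiv:1912.07993.

\bibitem{BL} S. G. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10 (2000), 1028--1052.

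\bibitem{Gardner} R. J. Gardner. The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc.} 39 (2002), 355--405.

\bibitem{GN} V. Garino and I. Nourdin. Total variation bound for Hadwiger's functional using Stein's method. arXiv:2304.06443 (2023).

\bibitem{GNP} L. Goldstein, I. Nourdin and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Ann. Appl. Probab.} 27 (2017), 1--47.

\bibitem{Had} H. Hadwiger. Das Wills'sche Funktional. \emph{Monatsh. Math.} 79 (1975), 213--221.

\bibitem{Kab} Z. Kabluchko. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126 (2026).

\bibitem{KMP} Z. Kabluchko, A. Marynych and J. Prochno. Intrinsic volumes of $\ell_p$-balls and a continuum of Maxwell--Poincar\'e--Borel laws for their curvature measures. arXiv:2605.11995 (2026).

\bibitem{LMNPT} M. Lotz, M. B. McCoy, I. Nourdin, G. Peccati and J. A. Tropp. Concentration of the intrinsic volumes of a convex body. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2020. arXiv:1810.12412.

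\bibitem{Maurey} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1 (1991), 188--197.

\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus: From Stein's Method to Universality}. Cambridge University Press, 2012.

\bibitem{Schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem{Wills} J. M. Wills. Zur Gitterpunktanzahl konvexer Mengen. \emph{Elem. Math.} 28 (1973), 57--63.

\end{thebibliography}

\end{document}
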